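# Calibration Limits from One-Sided Rounding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-order sensitivity profiles need not identify a good precision allocation. Mantis Discovery states an exact form of this limit for a family of ReLU networks with two/four-bit affine quantization and a three-unit readout. We give a short proof with one readout unit, shared by the whole family and independent of the profile order. The hidden optimum is the only allocation that rounds no weight upward. Four roundings verify the construction, and one count gives both the minimax regret and the best shortlist probability. The result concerns constructed networks on a fixed input, clipped squared teacher discrepancy, and rules that see outputs and costs but not parameters.

## 1 Introduction

A sensitivity profile records what a network does when a few of its tensors change precision. A tight storage bound can force more changes than any profile contains. Theorem 1 of *Calibration Limits in Mixed-Precision Quantization* [1] shows that the profiles may then carry no information about the best feasible allocation. It also determines exactly how much further evaluations can help.

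We ask how little machinery this conclusion requires. A ReLU neuron can respond to an upward rounding error and ignore a downward one. We give each branch a weight that rounds upward at exactly one of the two precisions, and let the readout test whether all branches are silent. The teacher passes this test because it has no rounding error. Exactly one allocation also passes it.

The teacher, the profiles, and the feasible allocations are then covered by a single formula. The readout does not encode the optimum, count low-precision tensors, or distinguish measured allocations from unmeasured ones. It therefore needs one unit instead of three. The proof covers the full parameter range of [1], including adaptive and randomized rules, and invokes no external result.

**Relation to prior work.** The theorem, its three-weight branches, and the plan of embedding an unstructured search are due to [1]. Its proof is in supplementary material that was unavailable to us, and we know of no other proof. Our comparison is thus with the construction described in the main text of [1], not with its proof line by line.

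The search problem is the needle-in-a-haystack problem of black-box optimization [2]. Fixing a rule's random choices and averaging is the elementary direction of Yao's principle [3]. Using a neuron as a Boolean gate goes back to McCulloch and Pitts [4]. Hong et al. train networks whose hidden behavior is activated by quantization [5], and Chen et al. implant such behavior by controlling rounding directions [6]. We claim none of these ideas. The contribution is the pair of branches in Section 3.1 and the short proof they allow.

## 2 Observations for allocation

### 2.1 Quantization, storage, and loss

We use the setting of [1] with the standard min–max affine quantizer. At $b$ bits, each entry of a tensor $w$ is rounded to the nearest of $2^b$ equally spaced points from $\min w$ to $\max w$. Biases, activations, and the readout are not quantized.

An allocation $a\in\{2,4\}^G$ gives a width to each of $G$ tensors. Let $|a|$ be its number of two-bit tensors. A three-weight tensor occupies one byte at two bits and two bytes at four bits. With fixed overhead $H$, the storage cost is

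$$C(a)=H+\sum_{g=1}^G\lceil 3a_g/8\rceil=H+2G-|a|. \tag{1}$$

An allocation is feasible if its cost is within the storage bound.

The input law is a point mass unless stated otherwise. Write $z_f$ for the scalar output of the unquantized teacher and $z_a$ for the output under $a$. The loss is $R(a)=\min\{L,(z_f-z_a)^2\}$, where $L>0$ is the clipping level. The regret of a feasible allocation is its loss minus the smallest feasible loss. We write $t_+=\max\{t,0\}$ for the ReLU.

### 2.2 Profiles and queries

An order-$r$ profile is an allocation with $|a|\le r$, that is, one within $r$ changes of the all-four-bit allocation.

A rule knows the family of networks but not which member it faces. It receives all costs, the teacher output, and all order-$r$ profile outputs. It may then query the outputs, and hence the losses, of up to $T$ distinct allocations. It returns one feasible allocation, or a list of at most $K$ of them. The rule may be adaptive and randomized, and it may return allocations that it has not queried. Worst cases are taken over the family.

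## 3 What the rounding direction hides

### 3.1 Two branches with opposite preferences

Let $w^{(2)}=(0,2,45)$ and $w^{(4)}=(0,4,15)$. The outer entries are grid endpoints, so only the middle entry can move. Table 1 lists the four roundings.

| Tensor | Two-bit grid | Middle entry | Four-bit grid | Middle entry |
|---|---|---|---|---|
| $w^{(2)}=(0,2,45)$ | $0,15,30,45$ | $2\to0$ | $0,3,\dots,45$ | $2\to3$ |
| $w^{(4)}=(0,4,15)$ | $0,5,10,15$ | $4\to5$ | $0,1,\dots,15$ | $4\to4$ |

*Table 1: The middle entry of $w^{(b)}$ equals $b$. It does not increase at $b$ bits, and it increases by exactly one at the other width.*

No ties occur. Every grid starts at zero, so the table is the same whether the quantizer uses a real offset or an integer zero point.

### 3.2 Different optima behind equal profiles

**Theorem 1.** *Let $G\ge2$ and $0\le r<G$ be integers, let $0<\lambda\le L$, and put $M_r=\sum_{j=r+1}^G\binom Gj$. In the setting of Section 2, there are an input, a storage bound, and a family of ReLU networks with the following properties. Each network has $G$ three-weight branches and an unquantized readout with one ReLU unit.*

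1. *The teacher output and the output of each order-$r$ profile are the same for all networks in the family.*
2. *Exactly $M_r$ allocations are feasible. In each network, one of them has loss $0$ and the rest have loss $\lambda$.*
3. *For all integers $T\ge0$ and $K\ge1$, the best worst-case probability that a $T$-query rule includes the optimum in a list of at most $K$ allocations is $\min\{1,(T+K)/M_r\}$. The minimax expected regret of a $T$-query rule returning one allocation is*

$$\lambda\left(1-\frac{T+1}{M_r}\right)_+ .$$

Adding two readout units with output weight zero gives the three-unit statement of [1, Theorem 1].

*Proof.* **Networks.** Take the storage bound $H+2G-r-1$. By (1), the feasible allocations are the $M_r$ allocations with $|a|>r$, and the infeasible ones are the order-$r$ profiles. Fix the input $x=(0,1,0)$. For each feasible $s$, define a network with branches and readout

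$$h_g=\big(w^{(s_g)}\cdot x-s_g\big)_+,\qquad z=\sqrt\lambda\,\Big(1-\sum_{g=1}^G h_g\Big)_+ . \tag{2}$$

In the teacher, every $h_g$ is zero. Under an allocation $a$, Table 1 gives $h_g=\mathbf 1\{a_g\ne s_g\}$. Since $\lambda\le L$,

$$z_f=\sqrt\lambda,\qquad z_a=\sqrt\lambda\,\mathbf 1\{a=s\},\qquad R(a)=\lambda\,\mathbf 1\{a\ne s\}. \tag{3}$$

No profile equals $s$, so every profile output is zero. This proves parts 1 and 2.

**Search.** Put $n=\min\{M_r,T+K\}$. We show that the best worst-case probability of listing $s$ is $n/M_r$. The initial observations do not depend on $s$. They include every infeasible allocation, so we may assume that only feasible ones are queried.

For the upper bound, suppose $T+K<M_r$, since otherwise there is nothing to prove. Fix the rule's random choices and answer every query with output zero. This run queries or lists at most $n$ allocations. If $s$ is not among them, then by (3) the run on network $s$ is identical, and its list misses $s$. Thus each fixed choice of randomness succeeds on at most $n$ networks. After averaging over the randomness, the $M_r$ success probabilities sum to at most $n$. One of them is therefore at most $n/M_r$.

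To attain the bound, draw a uniformly random set of $n$ feasible allocations and query $\min\{T,n\}$ of them. If one has loss zero, return it. Otherwise return the unqueried members, of which there are between $1$ and $K$. This succeeds exactly when the set contains $s$, which has probability $n/M_r$ for every $s$.

Finally, by (3), a rule returning one allocation has expected regret $\lambda$ times its failure probability. Taking $K=1$ gives the regret formula. ∎

### 3.3 Stronger forms of agreement

In (3), the networks agree with one another on every profile, which is all that the search argument needs. One may also want the profiles to agree with the teacher, so that every measured loss is zero. The two spare units allowed in [1] provide this.

**Proposition 2.** *With a three-unit readout, Theorem 1 holds with the further property that every order-$r$ profile output equals the teacher output. One may additionally impose either of the following.*

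- *(a) The branches are affine and identical throughout the family.*
- *(b) Each branch is a serial chain of three scalar weights and all outputs are constant in the input, so the conclusions hold for every input law.*

The supplementary material below gives these substitutions. They are not used in Theorem 1. We claim no novelty for the three-unit variants, which may be close to the construction in [1].

## 4 Discussion

The readout in (2) can be common to the family because the optimum is stored in the quantized weights. The branch ReLUs make the teacher and that optimum produce identical activations. The networks also make no use of the profile order. If any nonempty set $F$ of allocations is declared feasible and all others are measured for free, the same proof applies with $|F|$ in place of $M_r$.

The remaining readout unit cannot be removed when $1\le r\le G-2$. With parallel branches and an affine readout, precision changes have additive effects on the output, so the order-one outputs determine all outputs. Networks satisfying part 1 would then have the same losses and the same optimum. Part 3 with $T=0$ and $K=1$ excludes this, because $M_r\ge2$.

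As in [1], the limit belongs to the observation model. A rule that could inspect the weights, biases, or quantization scales in (2) would read off $s$. The construction says nothing about how often trained networks behave in this way.

## References

[1] Mantis Discovery. Calibration limits in mixed-precision quantization. Manuscript.

[2] S. Droste, T. Jansen, and I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39:525–544, 2006.

[3] A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *18th Annual Symposium on Foundations of Computer Science*, pp. 222–227, 1977.

[4] W. S. McCulloch and W. Pitts. A logical calculus of the ideas immanent in nervous activity. *Bulletin of Mathematical Biophysics*, 5:115–133, 1943.

[5] S. Hong, M.-A. Panaitescu-Liess, Y. Kaya, and T. Dumitraş. Qu-ANTI-zation: Exploiting quantization artifacts for achieving adversarial outcomes. In *Advances in Neural Information Processing Systems*, vol. 34, 2021. arXiv:2110.13541.

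[6] X. Chen, P. Zhang, J. Sun, W. Wang, and J. Wang. Rounding-guided backdoor injection in deep learning model quantization. *arXiv:2510.09647*, 2025.

## Supplementary material

*Proof of Proposition 2.* In network $s$, define the following affine function of the branch outputs:

$$k=\sum_{g:\,s_g=4}h_g+\sum_{g:\,s_g=2}(1-h_g).$$

It equals $|a|$ under allocation $a$, and it equals $|s|>r$ in the teacher. Replace the readout by

$$z=\sqrt\lambda\,\Big[\Big(1-\sum_g h_g\Big)_+ +(r+1-k)_+-(r-k)_+\Big]. \tag{4}$$

For integer $k$, we have $(r+1-k)_+-(r-k)_+=\mathbf 1\{k\le r\}$. The teacher output and the feasible outputs are therefore unchanged, while every profile output becomes $\sqrt\lambda=z_f$. The initial observations are still independent of $s$, so the search argument applies without change.

For (a), replace every branch by $u_g=w^{(4)}\cdot x-4$. By Table 1, $u_g=\mathbf 1\{a_g=2\}$ under allocation $a$. In (4) and in the definition of $k$, substitute $u_g$ for $h_g$ when $s_g=4$, and $1-u_g$ when $s_g=2$. These substitutions are affine and preserve the output of every allocation. The teacher now equals its all-four-bit version. That allocation is a profile, so the teacher output is again $\sqrt\lambda$.

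For (b), take a scalar input $x$, write $w^{(s_g)}=(w_1,w_2,w_3)$, and use the branch

$$w_3\,\big(w_2\,(w_1x+1)_+-s_g\big)_+ .$$

Quantization fixes $w_1=0$ and $w_3>0$. For every real $x$, this branch therefore outputs $w_3$ times the value of $h_g$ in (2), both in the teacher and under each allocation. Dividing the corresponding readout weights in (4) by $w_3$ restores all outputs. ∎
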